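\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tL}{\tilde{\Lambda}}
\newcommand{\ts}{\tilde{\sigma}^{2}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title{A Short Proof of Consistency for High Dimensional Factor Models with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Urga and Wang (2024): when the loadings of a large factor model switch with an unobserved state, the quasi maximum likelihood estimator recovers the loading space of every regime. The likelihood ratio between the estimate and the truth depends only on the projection of the data on a subspace of fixed dimension, and in that subspace the errors are negligible. Under the original assumptions, this argument improves the rate from $\min\{N,T\}^{-1/4}$ to $N^{-1}\log N+T^{-1/2}$. The same inequality leads to consistency of the regime probabilities. The convergence rates and limit distributions of the estimated loadings and factors then follow from a single expansion. All proofs are self-contained.
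\end{abstract}

\section{Introduction}

Factor loadings in large panels are often unstable, and regime switching is a natural model when the instability is recurrent. If the state is observed, the loadings can be estimated by weighted principal components, as in Pelger and Xiong (2022). If it is hidden, the weights and the loadings must be estimated together. Liu and Chen (2016) give an iterative method for this case, with asymptotic theory for known states. Barigozzi and Massacci (2024) first extract principal components from the whole sample and then fit a switching model.

Urga and Wang (2024), henceforth UW, study the maximizer of a Gaussian mixture likelihood. Their Theorem 1 states that it recovers every loading space although the states are unknown. Their Theorems 2--5 build on this to identify the states and to obtain rates and limit distributions. An extension to matrix time series (arXiv:2512.20005) states the same preliminary rate and the analogous growth conditions. Liu, Wang and Balzano (2026) analyze the related least squares problem for independent Gaussian data. We know of no proof other than UW's for the present estimator and assumptions.

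This paper proves UW's Theorem 1 in three short steps. Since inference rests on the later results, it proves their Theorems 2--5 as well. Two choices account for the simplification.

First, we project the data on the joint span of the true and estimated loadings. This leaves the likelihood ratio unchanged and removes almost all of the noise, so the triangle inequality is enough to finish the comparison. UW instead expand the ratio into eight terms and bound them separately. Their bound on the cross term between signal and noise loses a square root, and no such term arises here.

Second, we keep the inverse covariance matrix in one piece, where UW split it into a projection and a remainder. One inequality then controls the span of the estimated loadings and their size together. As a result, the proof for the regime probabilities needs neither UW's Lemma 2, a separate lower bound on the estimated eigenvalues, nor the first order conditions.

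Several ingredients are borrowed. Bounding the mixture likelihood by single paths and the pigeonhole step are due to UW. So is the order of the argument (consistency, classification, inference), which Bonhomme and Manresa (2015) used earlier for grouped panels. Exploiting the low dimension of the span of a truth and an estimate is a standard device in low rank approximation; see for example Awasthi and Sheffet (2012). Changing one coordinate of a path, as we do for Theorem 2, is the finite energy argument of statistical mechanics. Once the states are classified, we follow Bai (2003), working with matrix norms as Bai and Ng (2020) and Barigozzi (2026) do for a single regime.

Section 2 describes the model and the estimator, Section 3 states the assumptions and results, and Section 4 concludes. The appendix contains the proofs. Assumptions, theorems and the proposition carry the same numbers as in UW.

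All limits are taken as $N,T\to\infty$ jointly, and
\[
\delta_{NT}=\min\{\sqrt N,\sqrt T\},\qquad
\epsilon_{NT}=\frac{\log N}{N}+\frac{1}{\sqrt T}\le\frac{2}{\delta_{NT}}.
\]
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the smallest eigenvalue is $\rho_{\min}$, and $\preceq$ is the positive semidefinite order. $P_A$ is the orthogonal projection on the column space of $A$, and $M_A=I-P_A$. We abbreviate ``with probability approaching one'' to w.p.a.1.

\section{Identification and Estimation}

The observations are $N$-vectors
\[
x_t=c_t+e_t,\qquad c_t=\Lambda^0_{z_t}f_t,\qquad t=1,\dots,T.
\]
The state $z_t\in\{1,\dots,J\}$, the factors $f_t$ and the errors $e_t$ are unobserved. The matrix $\Lambda^0_j$ is $N\times r_j$ with rows $\lambda_{ji}^{0\prime}$, and $J,r_1,\dots,r_J$ are fixed and known. Let $\cT_j=\{t:z_t=j\}$.

\subsection{Identification}

Regimes are distinguished by their loading spaces. To classify individual dates, UW require that for some constant $C>0$,
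\begin{equation}\label{id}
\|M_{\Lambda^0_k}c_t\|^2\ge CN\quad\text{for all $t$ and all $k\ne z_t$.}
\end{equation}
Different loading spaces may overlap and may have different dimensions.

\subsection{Likelihood and First Order Conditions}

Choose initial probabilities $\phi$ and a transition matrix $Q$ whose entries are all at least some constant $\omega>0$. They need not describe the true state process. A path $m\in\{1,\dots,J\}^T$ has weight $w(m)=\phi_{m_1}\prod_{t\ge2}Q_{m_tm_{t-1}}$. With $L(x;A,\sigma^2)$ the density of $\mathcal N(0,AA'+\sigma^2I)$, the quasi log-likelihood is
\begin{equation}\label{lik}
l(\Lambda,\sigma^2)=\log\sum_m w(m)\prod_{t=1}^TL(x_t;\Lambda_{m_t},\sigma^2).
\end{equation}
As in UW, $\ts>0$ is a fixed or estimated variance with $\ts=O_p(1)$, and $\tL=(\tL_1,\dots,\tL_J)$ maximizes $l(\cdot,\ts)$. We rotate each $\tL_j$ so that $\tL_j'\tL_j$ is diagonal with nonincreasing entries. The smoothed probability $\tilde p_{tj}$ is the share of the sum in \eqref{lik}, evaluated at $(\tL,\ts)$, that comes from paths with $m_t=j$.

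Let $\tilde\Sigma_j=\tL_j\tL_j'+\ts I$.\footnote{If $l$ is maximized over $\sigma^2$ too, without restriction, then $\ts=O_p(1)$ is automatic. Differentiating $l(\sqrt a\,\tL,a\ts)$ at $a=1$ gives $NT=\sum_{t,j}\tilde p_{tj}x_t'\tilde\Sigma_j^{-1}x_t\le\sum_t\|x_t\|^2/\ts$.} The derivative of $l$ with respect to $\Lambda_j$ vanishes at the estimate, that is, $\sum_t\tilde p_{tj}\tilde\Sigma_j^{-1}(x_tx_t'-\tilde\Sigma_j)\tilde\Sigma_j^{-1}\tL_j=0$. Since $\tilde\Sigma_j^{-1}\tL_j=\tL_j(\tL_j'\tL_j+\ts I)^{-1}$, this reads
\begin{equation}\label{foc}
\Big(\frac1{NT}\sum_t\tilde p_{tj}x_tx_t'\Big)\tL_j=\tL_jW_j,\qquad
W_j=\frac{\tL_j'\tL_j+\ts I}{N}\cdot\frac1T\sum_t\tilde p_{tj}.
\end{equation}

We shall write the density in the form
\begin{equation}\label{dens}
-2\ts\log L(x;A,\ts)=N\ts\log(2\pi\ts)+x'K(A)x+d(A),
\end{equation}
where
\[
K(A)=\ts(AA'+\ts I)^{-1},\qquad d(A)=\ts\log\det(I+A'A/\ts)\ge0.
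\]
The matrix $K(A)$ is the identity on vectors orthogonal to the columns of $A$. It multiplies a left singular vector of $A$ with singular value $s$ by $\ts/(s^2+\ts)$. Hence
\begin{equation}\label{K}
M_A\preceq K(A)\preceq I,\qquad A'K(A)A\preceq\ts I.
\end{equation}
Put $\tK_j=K(\tL_j)$, $\tilde d_j=d(\tL_j)$ and $K_j^0=K(\Lambda_j^0)$.

\subsection{Estimate the Factors}

The factor estimate is
\[
\tilde f_t=\sum_j\tilde p_{tj}g_{tj},\qquad g_{tj}=(\tL_j'\tL_j+\ts I)^{-1}\tL_j'x_t.
\]
Here and in Theorem \ref{factor}, vectors are padded with zeros to length $\max_jr_j$.

\section{Asymptotic Results}

\subsection{Assumptions}

The assumptions are UW's, except that we take $\alpha>8$ where they take $\alpha>16$. As in their paper, expectations are conditional on the state path. Each condition holds for all values of its free indices, with a common constant $M$.

\begin{assu}\label{A1}
(1) $(Tq_j)^{-1}\sum_{t\in\cT_j}f_tf_t'\pto\Sigma_{F_j}$, a positive definite matrix. For any sets $A_j\subseteq\cT_j$ with $|A_j|\ge aT$ w.p.a.1 for some $a>0$, $\rho_{\min}(T^{-1}\sum_{t\in A_j}f_tf_t')$ is bounded away from zero in probability.
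(2) $\E\|f_t\|^\alpha\le M$.
\end{assu}

Here $q_j$ is the regime frequency of Assumption \ref{A4}. The sets $A_j$ may depend on the data, as they do in step (3.6) of UW's proof.

\begin{assu}\label{A2}
(1) $N^{-1}\Lambda_j^{0\prime}\Lambda_j^0\to\Sigma_{\Lambda_j}$, a positive definite matrix, and $\|\lambda^0_{ji}\|\le M$.
(2) Condition \eqref{id} holds.
\end{assu}

\begin{assu}\label{A3}
(1) $\E e_{it}=0$ and $\E|e_{it}|^\alpha\le M$.
(2) $|\E e_{it}e_{kt}|\le\tau_{ik}$ with $\sum_k\tau_{ik}\le M$.
(3) $|\E e_{it}e_{is}|\le\gamma_{ts}$ with $\sum_s\gamma_{ts}\le M$.
(4) $\E|\sum_{t\in\cT_j}(e_{it}e_{kt}-\E e_{it}e_{kt})|^2\le MT$.
\end{assu}

\begin{assu}\label{A4}
$|\cT_j|/T\pto q_j>0$.
\end{assu}

The remaining conditions are not used for Theorem \ref{consis}.

\begin{assu}\label{A5}
(1) $\E\|N^{-1/2}\Lambda_j^{0\prime}e_t\|^\beta\le M$ for some $\beta\ge2$.
(2) $\E\|\sum_{t\in\cT_j}f_te_{it}\|^2\le MT$.
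\end{assu}

\begin{assu}\label{A6}
$\Sigma_{\Lambda_j}^{1/2}\Sigma_{F_j}\Sigma_{\Lambda_j}^{1/2}=\Upsilon_jV_j\Upsilon_j'$, where $\Upsilon_j$ is orthogonal and $V_j$ is diagonal with strictly decreasing entries.
\end{assu}

\begin{assu}\label{A7}
(1) The vectors
\[
\sum_{k}\sum_{t\in\cT_j}\lambda^0_{jk}(e_{it}e_{kt}-\E e_{it}e_{kt})\quad\text{and}\quad
\sum_{i}\sum_{t\in\cT_j}f_t(e_{it}e_{is}-\E e_{it}e_{is})
\]
have expected squared norm at most $MNT$.
(2) $\E\|\sum_{t\in\cT_j}\Lambda_j^{0\prime}e_tf_t'\|^2\le MNT$.
(3) $(Tq_j)^{-1/2}\sum_{t\in\cT_j}f_te_{it}\dto\mathcal N(0,\Phi_{ji})$.
(4) $N^{-1/2}\Lambda_j^{0\prime}e_t\dto\mathcal N(0,\Gamma_{jt})$.
\end{assu}

UW print the loading in part (1) with index $i$. We use the summation index $k$, which is what their proof of Theorem 4 requires. The results that rest on classifying all dates at once also use
\begin{equation}\label{growth}
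T^{4/\alpha}(\log N)/N\to0\quad\text{and}\quad T^{2/\alpha+2/\beta}/N\to0.
\end{equation}
The second condition is UW's. The first is implied by their condition $T^{16/\alpha}/N\to0$.

\subsection{Asymptotic Results}

\noindent\textbf{Consistency of the estimated loading space}

\begin{thm}\label{consis}
Under Assumptions \ref{A1}, \ref{A2}(1), \ref{A3} and \ref{A4}, each regime $j$ has a label $\kappa(j)$ such that
\[
\frac1N\|M_{\tL_{\kappa(j)}}\Lambda_j^0\|_F^2=O_p(\epsilon_{NT}).
\]
\end{thm}

The numbering of the estimated regimes is arbitrary. UW choose $\kappa(j)$ by the same pigeonhole rule as we do and then call that matrix $\tL_j$. Theorem \ref{consis} is therefore their statement, with $\delta_{NT}^{-1/2}$ improved to $\epsilon_{NT}$. Lemma \ref{labels} in the appendix checks a point they leave implicit: when the regimes are identified, $\kappa$ is w.p.a.1 a permutation with $r_{\kappa(j)}=r_j$. In the results below we relabel so that $\kappa(j)=j$.

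\bigskip\noindent\textbf{Consistency of the estimated regime probabilities}

\begin{thm}\label{prob}
Under Assumptions \ref{A1}--\ref{A4} and \ref{A5}(1), for every $j$ and every $\eta>0$,

(1) $\max_t|\tilde p_{tj}-1_{z_t=j}|=o_p(N^{-\eta})$ if \eqref{growth} holds;

(2) $|\tilde p_{tj}-1_{z_t=j}|=o_p(N^{-\eta})$ for each $t$.
\end{thm}

The reason is that $\tK_j$ is close to $M_{\Lambda_j^0}$. By \eqref{id}, a wrong label at one date then lowers the log density by an amount of order $N$, while it changes the log weight of the path by a bounded amount.

\bigskip\noindent\textbf{Convergence rate of the estimated loading space}

\medskip
Let $H_j=(T^{-1}\sum_{t\in\cT_j}f_tf_t')(N^{-1}\Lambda_j^{0\prime}\tL_j)W_j^{-1}$, which is UW's rotation matrix.

\begin{prop}\label{WH}
Under Assumptions \ref{A1}--\ref{A6} and \eqref{growth}, with the column signs of $\tL_j$ matched to those of $\Upsilon_j$, $W_j\pto q_jV_j$ and $H_j\pto\Sigma_{\Lambda_j}^{-1/2}\Upsilon_jV_j^{1/2}$.
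\end{prop}

\begin{thm}\label{rate}
Under Assumptions \ref{A1}--\ref{A6} and \eqref{growth}, $N^{-1}\|\tL_j-\Lambda_j^0H_j\|_F^2=O_p(N^{-2}+T^{-1})$.
\end{thm}

This is the rate familiar from principal components with one regime. It implies UW's bound $O_p(\delta_{NT}^{-2})$.

\bigskip\noindent\textbf{Limit distributions of the estimated loadings}

\begin{thm}\label{ld}
Under Assumptions \ref{A1}--\ref{A7} and \eqref{growth}, if $\sqrt T/N\to0$, then for each $i$ and $j$,
\[
\sqrt{Tq_j}\,(\tilde\lambda_{ji}-H_j'\lambda_{ji}^0)\dto
\mathcal N\big(0,\;V_j^{-1/2}\Upsilon_j'\Sigma_{\Lambda_j}^{1/2}\Phi_{ji}\Sigma_{\Lambda_j}^{1/2}\Upsilon_jV_j^{-1/2}\big),
\]
where $\tilde\lambda_{ji}'$ is row $i$ of $\tL_j$.
\end{thm}

\noindent\textbf{Asymptotic properties of the estimated factors}

\begin{thm}\label{factor}
Under Assumptions \ref{A1}--\ref{A7} and \eqref{growth},

(1) $T^{-1}\sum_t\|\tilde f_t-H_{z_t}^{-1}f_t\|^2=O_p(\delta_{NT}^{-2})$;

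(2) if $\sqrt N/T\to0$, then for each $t$, given $z_t=j$,
\[
\sqrt N(\tilde f_t-H_j^{-1}f_t)\dto
\mathcal N\big(0,\;V_j^{-1/2}\Upsilon_j'\Sigma_{\Lambda_j}^{-1/2}\Gamma_{jt}\Sigma_{\Lambda_j}^{-1/2}\Upsilon_jV_j^{-1/2}\big),
\]
with limit zero in the padded coordinates.
\end{thm}

\section{Conclusions}

Consistency in a regime switching factor model reduces to a likelihood comparison in a space of fixed dimension. This reduction shortens the proof, sharpens the rate, and weakens the moment and growth conditions for the later results. Like UW's proofs, ours concern the maximizer of the likelihood and do not show that the EM iterations reach it. We have not revisited their results on the transition matrix and on model selection.

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item A Markov-switching dynamic matrix factor model for the high-dimensional matrix time series, 2025. Preprint, arXiv:2512.20005.
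\item Awasthi, P., Sheffet, O., 2012. Improved spectral-norm bounds for clustering. Proceedings of APPROX-RANDOM 2012, 37--49.
\item Bai, J., 2003. Inferential theory for factor models of large dimensions. Econometrica 71, 135--171.
\item Bai, J., Ng, S., 2020. Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Barigozzi, M., 2026. Principal component analysis for high-dimensional approximate factor models in time series: assumptions, asymptotic theory, and identification. arXiv:2211.01921, version of October 2026.
\item Barigozzi, M., Massacci, D., 2024. Modelling large dimensional datasets with Markov switching factor models. arXiv:2210.09828, version of June 2024.
\item Bonhomme, S., Manresa, E., 2015. Grouped patterns of heterogeneity in panel data. Econometrica 83, 1147--1184.
\item Liu, H., Wang, P., Balzano, L., 2026. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.
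\item Liu, X., Chen, R., 2016. Regime-switching factor models for high-dimensional time series. Statistica Sinica 26, 1427--1451.
\item Pelger, M., Xiong, R., 2022. State-varying factor models of large dimensions. Journal of Business and Economic Statistics 40, 1315--1333.
\item Urga, G., Wang, F., 2024. Estimation and inference for high dimensional factor model with regime switching. Journal of Econometrics 241, 105752. Numbering follows arXiv:2205.12126.
\end{list}

\appendix
\begin{center}\textbf{APPENDIX}\end{center}

\section{Details for Theorem \ref{consis}}

\begin{proof}[Proof of Theorem \ref{consis}]
Step (1): Compare single paths. Let $m$ be a path that maximizes $\prod_tL(x_t;\tL_{m_t},\ts)$. The path weights sum to one and each is at least $\omega^T$, so
\[
\prod_tL(x_t;\tL_{m_t},\ts)\ \ge\ e^{l(\tL,\ts)}\ \ge\ e^{l(\Lambda^0,\ts)}\ \ge\ \omega^T\prod_tL(x_t;\Lambda^0_{z_t},\ts).
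\]
We have $d(\Lambda_j^0)=O_p(\log N)$, because $v\log(1+a/v)$ increases in $v$, $\ts=O_p(1)$ and $\|\Lambda_j^0\|^2=O(N)$. Taking logarithms and using \eqref{dens},
\begin{equation}\label{basic}
\sum_t(x_t'\tK_{m_t}x_t+\tilde d_{m_t})\le\sum_tx_t'K^0_{z_t}x_t+O_p(T\log N).
\end{equation}

Step (2): Project. Let $\Pi$ be the orthogonal projection on the span of all columns of all $\Lambda_j^0$ and $\tL_j$. Its rank is at most $2\sum_jr_j$. Put $u_t=\Pi e_t$ and $y_t=\Pi x_t=c_t+u_t$. Every matrix $K$ in \eqref{basic} is symmetric and is the identity on the kernel of $\Pi$, so $x_t'Kx_t=y_t'Ky_t+\|x_t-y_t\|^2$. The last term cancels, and \eqref{basic} holds with $y_t$ in place of $x_t$.

The projected errors are small. The mean of $\sum_te_te_t'$ is symmetric with absolute row sums at most $MT$ by Assumption \ref{A3}(2), so its spectral norm is at most $MT$. The deviation from the mean has Frobenius norm $O_p(N\sqrt T)$ by Assumption \ref{A3}(4). Hence, however $\Pi$ depends on the data,
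\begin{equation}\label{noise}
\sum_t\|u_t\|^2\le\operatorname{rank}(\Pi)\,\Big\|\sum_te_te_t'\Big\|=O_p(T+N\sqrt T).
\end{equation}
The triangle inequality and \eqref{K} give
\[
c_t'\tK_{m_t}c_t\le2y_t'\tK_{m_t}y_t+2\|u_t\|^2,\qquad
y_t'K^0_{z_t}y_t\le2\ts\|f_t\|^2+2\|u_t\|^2.
\]
Combining these with the projected form of \eqref{basic},
\begin{equation}\label{sum}
\sum_t(c_t'\tK_{m_t}c_t+\tilde d_{m_t})\le6\sum_t\|u_t\|^2+4\ts\sum_t\|f_t\|^2+O_p(T\log N)=O_p(NT\epsilon_{NT}).
\end{equation}

Step (3): Count. Let $\kappa(j)$ be the most frequent value of $m_t$ on $\cT_j$, and let $A_j\subseteq\cT_j$ be the set of dates where it occurs, so that $|A_j|\ge|\cT_j|/J$. The terms on the left of \eqref{sum} are nonnegative, and those with $t\in A_j$ sum to at least
\[
\rho_{\min}\Big(\sum_{t\in A_j}f_tf_t'\Big)\tr(\Lambda_j^{0\prime}\tK_{\kappa(j)}\Lambda_j^0)+|A_j|\,\tilde d_{\kappa(j)}.
\]
Assumptions \ref{A1}(1) and \ref{A4} therefore give
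\begin{equation}\label{key}
\tr(\Lambda_j^{0\prime}\tK_{\kappa(j)}\Lambda_j^0)+\tilde d_{\kappa(j)}=O_p(N\epsilon_{NT}).
\end{equation}
By \eqref{K}, the left side is at least $\|M_{\tL_{\kappa(j)}}\Lambda_j^0\|_F^2$.
\end{proof}

\section{Details for Theorem \ref{prob}}

Write $P_j=P_{\Lambda_j^0}$ and $M_j=I-P_j$.

\begin{lem}\label{labels}
Under Assumptions \ref{A1}--\ref{A4}, $\kappa$ is w.p.a.1 a permutation with $r_{\kappa(j)}=r_j$, and $\|\tK_{\kappa(j)}-M_j\|_F^2=O_p(\epsilon_{NT})$.
\end{lem}

\begin{proof}
The matrix $B=I-\tK_{\kappa(j)}$ has rank at most $r_{\kappa(j)}$ and eigenvalues in $[0,1]$. Thus
\begin{equation}\label{proj}
\|\tK_{\kappa(j)}-M_j\|_F^2=\tr(B^2)-2\tr(BP_j)+r_j\le r_{\kappa(j)}-r_j+2\tr(\tK_{\kappa(j)}P_j).
\end{equation}
The last trace is $O_p(\epsilon_{NT})$ by \eqref{key} and Assumption \ref{A2}(1). So w.p.a.1, $r_{\kappa(j)}\ge r_j$ for all $j$.

Next, w.p.a.1 no regime with $r_{\kappa(j)}=r_j$ shares its label with another regime $h$. If it did, \eqref{proj} together with \eqref{key} for $h$ would bound $N^{-1}\|M_j\Lambda_h^0\|_F^2$ by an $o_p(1)$ quantity. But averaging \eqref{id} over $\cT_h$ shows that $N^{-1}\|M_j\Lambda_h^0\|_F^2$ is bounded away from zero.

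On these events, suppose that $r_{\kappa(j)}>r_j$ for some $j$, and take such a $j$ with $r_j$ largest. Every $h$ in $S=\{h:r_h>r_j\}$ has $r_{\kappa(h)}=r_h$ and so has a label of its own. Then $\kappa$ maps $S$ onto $S$, and $j$ shares the label $\kappa(j)\in S$ with a member of $S$, a contradiction. Hence $r_{\kappa(j)}=r_j$ for all $j$, $\kappa$ is injective, and \eqref{proj} gives the rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prob}]
Step (1): Compare the densities at one date. Define
\begin{align*}
\psi_{tk}&=x_t'\tK_kx_t+\tilde d_k-\|x_t\|^2+\|P_kc_t\|^2\\
&=x_t'(\tK_k-M_k)x_t-(P_ke_t)'(x_t+c_t)+\tilde d_k.
\end{align*}
By Assumptions \ref{A1}(2), \ref{A2}(1) and \ref{A3}(1) and Jensen's inequality, $\|c_t\|/\sqrt N$ and $\|x_t\|/\sqrt N$ have bounded moments of order $\alpha$. Their maxima over $t$ are therefore $O_p(T^{1/\alpha})$. Likewise $\max_t\|P_ke_t\|=O_p(T^{1/\beta})$ by Assumption \ref{A5}(1). Lemma \ref{labels} and \eqref{key} now give
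\[
\max_t|\psi_{tk}|/N=O_p\big(\epsilon_{NT}^{1/2}T^{2/\alpha}+N^{-1/2}T^{1/\alpha+1/\beta}\big),
\]
which is $o_p(1)$ under \eqref{growth} since $\alpha>8$. For a single $t$ the powers of $T$ are absent and \eqref{growth} is not needed. So w.p.a.1, for all $t$ in part (1) and for the given $t$ in part (2), \eqref{dens} and \eqref{id} yield, for $j=z_t$ and $k\ne j$,
\[
2\ts\log\frac{L(x_t;\tL_j,\ts)}{L(x_t;\tL_k,\ts)}=\|M_kc_t\|^2+\psi_{tk}-\psi_{tj}\ge\frac{CN}{2}.
\]

Step (2): Change one coordinate. Replacing $m_t=k$ by $m_t=j$ is a one-to-one map on paths. It alters at most two factors of $w(m)$, each of which lies in $[\omega,1]$. Summing over paths,
\[
\tilde p_{tk}\le\omega^{-2}\frac{L(x_t;\tL_k,\ts)}{L(x_t;\tL_j,\ts)}\,\tilde p_{tj}\le\omega^{-2}e^{-CN/(4\ts)}.
\]
Both parts follow, because $\ts=O_p(1)$ and $\sum_k\tilde p_{tk}=1$.
\end{proof}

\section{Details for Theorem \ref{rate} and Theorem \ref{ld}}

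Fix $j$ and drop it from the notation, so that $\tL$ now means $\tL_j$. Write $\Lambda=\Lambda_j^0$, $\delta=\delta_{NT}$, $G=\tL-\Lambda H$, and
\begin{gather*}
\hat\Sigma=\frac1T\sum_{t\in\cT_j}f_tf_t',\qquad
Y=\frac1T\sum_{t\in\cT_j}e_tf_t',\qquad
\Omega=\frac1T\sum_{t\in\cT_j}e_te_t',\\
Z=\frac1T\sum_t(\tilde p_{tj}-1_{z_t=j})x_tx_t'.
\end{gather*}
Then \eqref{foc} becomes
\begin{equation}\label{eig}
(N^{-1}\Lambda\hat\Sigma\Lambda'+\Delta)\tL=\tL W,\qquad\Delta=N^{-1}(Y\Lambda'+\Lambda Y'+\Omega+Z).
\end{equation}
Assumption \ref{A5}(2) gives $\|Y\|_F=O_p(\sqrt{N/T})$, the bound in \eqref{noise} gives $\|\Omega\|=O_p(1+N/\sqrt T)$, and Theorem \ref{prob}(1) gives $\|Z\|=o_p(N^{-\eta})$ for every $\eta$. Hence $\|\Delta\|=O_p(N^{-1}+T^{-1/2})$.

\begin{proof}[Proof of Proposition \ref{WH}]
By Theorem \ref{consis}, $\Lambda'P_{\tL}\Lambda/N\pto\Sigma_\Lambda$, so $\tL$ has full column rank w.p.a.1. Put $U=\tL(\tL'\tL)^{-1/2}$ and $\Theta=(\Lambda'\Lambda)^{-1/2}\Lambda'U$. The same limit gives $\Theta\Theta'\pto I$. Since $\tL'\tL$ and $W$ are diagonal, \eqref{eig} also holds with $U$ in place of $\tL$. Multiplying it by $U'$,
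\[
W=q\,\Theta'\Upsilon V\Upsilon'\Theta+o_p(1).
\]
Along any subsequence on which these two relations hold almost surely, every limit point of $(\Theta,W)$ is an ordered spectral decomposition of $q\Upsilon V\Upsilon'$. By Assumption \ref{A6} this decomposition is unique up to column signs. Choose the signs so that $\Upsilon'\Theta$ has a nonnegative diagonal. Then $W\pto qV$ and $\Theta\pto\Upsilon$. As $T^{-1}\sum_t\tilde p_{tj}\pto q$, it follows that
\begin{equation}\label{lims}
\tL'\tL/N\pto V,\qquad D:=(\Lambda'\tL/N)W^{-1}\pto q^{-1}\Sigma_\Lambda^{1/2}\Upsilon V^{-1/2}.
\end{equation}
Finally, $H=\hat\Sigma D\pto\Sigma_F\Sigma_\Lambda^{1/2}\Upsilon V^{-1/2}=\Sigma_\Lambda^{-1/2}\Upsilon V^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Equation \eqref{eig} says that $G=\Delta\tL W^{-1}$. By \eqref{lims} and Proposition \ref{WH}, $\|G\|_F/\sqrt N\le\|\Delta\|\,O_p(1)$.
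\end{proof}

For a matrix $A$ with $N$ rows, write $A=\bar O_p(a)$ if $\|A\|_F/\sqrt N$ and the norm of each given row are $O_p(a)$. Multiplying $A$ on the right by $B$ multiplies these bounds by at most $\|B\|$.

\begin{lem}\label{expan}
Under Assumptions \ref{A1}--\ref{A7} and \eqref{growth}, $Y'\tL/N=O_p(\delta^{-2})$ and $G=YD+\bar O_p(\delta^{-2})$.
\end{lem}

\begin{proof}
We have $\tL=\Lambda H+G$, with $\|G\|=O_p(\sqrt N/\delta)$ by Theorem \ref{rate}. Both $\|Y\|$ and $\|Y'\Lambda\|$ are $O_p(\sqrt{N/T})$, the latter by Assumption \ref{A7}(2). This proves the first claim. For the second, $G=\Delta\tL W^{-1}$ gives
\[
(G-YD)W=\Lambda\frac{Y'\tL}{N}+\frac{\Omega\Lambda H}{N}+\frac{\Omega G}{N}+\frac{Z\tL}{N}.
\]
Each row of $\Omega$ and of $\Omega\Lambda$ has a mean of bounded norm, by Assumptions \ref{A2}(1) and \ref{A3}(2). Its deviation from the mean has expected squared norm at most $MN/T$, by Assumptions \ref{A3}(4) and \ref{A7}(1) respectively. So $\Omega$ and $\Omega\Lambda$ are $\bar O_p(\sqrt N/\delta)$, while $\Lambda=\bar O_p(1)$ and $\|Z\|=o_p(N^{-\eta})$. All four terms are therefore $\bar O_p(\delta^{-2})$.
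\end{proof}

\begin{proof}[Proof of Theorem \ref{ld}]
Row $i$ of the expansion in Lemma \ref{expan} gives
\[
\sqrt{Tq}\,(\tilde\lambda_{ji}-H'\lambda_{ji}^0)=qD'\frac1{\sqrt{Tq}}\sum_{t\in\cT_j}f_te_{it}+O_p(\sqrt T/\delta^2).
\]
The remainder vanishes when $\sqrt T/N\to0$. Now apply \eqref{lims} and Assumption \ref{A7}(3).
\end{proof}

\section{Details for Theorem \ref{factor}}

\begin{proof}[Proof of Theorem \ref{factor}]
By Theorem \ref{prob}(1) and \eqref{lims}, $\|\tilde f_t-g_{tz_t}\|\le o_p(N^{-\eta})\|x_t\|$ uniformly in $t$, for every $\eta$. It is thus enough to treat $g_{tj}$ for $t\in\cT_j$. Substituting $x_t=(\tL-G)H^{-1}f_t+e_t$ in its definition,
\begin{equation}\label{fexp}
\frac{\tL'\tL+\ts I}{N}\,(g_{tj}-H^{-1}f_t)=\frac{H'\Lambda'e_t}{N}+\frac{G'e_t}{N}-\frac{\tL'G+\ts I}{N}H^{-1}f_t.
\end{equation}
The matrix on the left converges in probability to $V$.

Part (1): Averaged over $t$, the squared norm of the first term on the right is $O_p(N^{-1})$ by Assumption \ref{A5}(1). Those of the other two are $O_p(\delta^{-2})$, since $\|G\|=O_p(\sqrt N/\delta)$.

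Part (2): Centering $e_{is}e_{it}$ and using Assumptions \ref{A7}(1) and \ref{A3}(3),
\[
\frac{\|Y'e_t\|}{N}=\Big\|\frac1{NT}\sum_i\sum_{s\in\cT_j}f_se_{is}e_{it}\Big\|\le O_p\Big(\frac1{\sqrt{NT}}\Big)+\frac1T\sum_s\gamma_{ts}\|f_s\|=O_p(\delta^{-2}).
\]
With Lemma \ref{expan}, this shows that $G'e_t/N$ and $\tL'G/N$ are $O_p(\delta^{-2})$, which is $o_p(N^{-1/2})$ when $\sqrt N/T\to0$. Hence \eqref{fexp} gives $\sqrt N(g_{tj}-H^{-1}f_t)=V^{-1}H'\Lambda'e_t/\sqrt N+o_p(1)$. Proposition \ref{WH} and Assumption \ref{A7}(4) complete the proof.
\end{proof}

\end{document}
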